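# A sharp integral criterion for Ekeland's variational principle in convex vector optimization with variable order structure

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ekeland-type principles for minimal solutions under a variable order structure usually require the domination sets to lie inside the set attached to the given approximate solution. We allow the sets at distance $r$ to exceed that set by an amount $\omega(r)$. Consider convex, lower semicontinuous, bounded objectives with $m\ge2$ criteria on closed convex subsets of Banach spaces, ordered by lower semicontinuous maps whose values are convex cones containing a fixed solid cone. For a concave modulus $\omega$, we prove that Ekeland's principle holds uniformly over these problems if and only if
$$\int_0^1\Big(\frac{r}{\omega(r)}\Big)^{m/2}\frac{dr}{r}=\infty .$$
For Lipschitz ordering maps in this class, the classical rate $\sqrt\epsilon$ is replaced by the optimal rate $(\ln(1/\epsilon))^{-2/m}$. A second principle covers nonconvex objectives when the excess is controlled by one linear functional. It contains the theorem of Soleimani and Tammer, with a necessary correction of their semicontinuity assumption.

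**Key Words:** Vector optimization, variable order structure, Ekeland's variational principle, Osgood condition, convexly separated sequence.

**Mathematics subject classifications (MSC 2020):** 90C29, 90C48, 49J53, 52A20.

## 1 Introduction

In a vector optimization problem with variable order structure, each decision $x$ carries its own domination set $D(x)$. Such structures go back to Yu [16]. A minimal solution, in the sense of Chen and Yang [6], cannot be improved with respect to its own set. Ekeland's principle [9] places, within distance $\epsilon/\lambda$ of an $\epsilon$-solution $\bar x$, an exact solution of a problem perturbed with slope $\lambda$. Tammer [15] proved a vector version for a fixed order. Soleimani and Tammer [14, Theorem 6.6] stated one for variable orders under the inclusion
$$D(x)\subseteq D(\bar x)\quad\text{for all feasible }x. \tag{1}$$

Later results weaken the other hypotheses but retain some form of (1); see [13] and the survey in [4, Section 3]. Bao, Eichfelder, Soleimani and Tammer [2, Theorem 3.12] require it near $\bar x$. Bao, Mordukhovich and Soubeyran [3] require the sets to shrink along improving moves. Bao, Mordukhovich, Soubeyran and Tammer [4, Theorem 4.7] work in quasimetric spaces with the set at the initial point, and use an inclusion to return to the variable order. The principle of Durea, Günther, Strugariu and Tammer [8, Theorem 3.1] concerns nondominated solutions and has a scalarized conclusion. Condition (1) is restrictive, since it excludes even a cone that rotates slowly with $x$.

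We replace (1) by a modulus $\omega$ that bounds its violation. Our principal results, Theorems 6.1 and 6.2, concern convex problems with $m$ criteria whose relevant values lie within distance $M$ of $f(\bar x)$; the full hypotheses are in Assumption (A1). They show that the worst-case distance $R$ from $\bar x$ to an Ekeland point is determined, up to constants, by the relation
$$\int_{\epsilon/\lambda}^{R}\Big(\frac{\lambda r}{M\omega(r)}\Big)^{m/2}\frac{dr}{r}\approx 1 .$$
We need no continuity of the objective, no compactness of the feasible set, no pointedness of the cones and no transitivity of the variable order. Convexity cannot be omitted. For nonconvex objectives we prove Theorem 6.5, whose hypothesis on the ordering map covers both (1) and uniformly pointed cones.

Section 3 contains the solution concepts and two examples. In Section 4 we reduce the convex problem to counting points that lie far from the convex hull of their predecessors. Section 5 carries out this count, and Section 6 contains the variational principles.

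## 2 Preliminaries

Let $Y$ be a real linear topological space and $k\in Y\setminus\{0\}$. The dual cone of a cone $B$ is $B^*=\{p\in Y^*\mid p\ge0\text{ on }B\}$. If $Y$ is normed, we use the seminorm
$$|y|_k=\inf_{t\in\mathbb R}\|y-tk\| .$$
Every $q\in Y^*$ with $q(k)=0$ satisfies $|q(y)|\le\|q\|\,|y|_k$. Unless stated otherwise, $\mathbb R^m$ has the Euclidean norm, so $(\mathbb R^m/\mathbb Rk,|\cdot|_k)$ is isometric to $\mathbb R^{m-1}$.

A set-valued map $D$ into a normed space is *lower semicontinuous* if $\operatorname{dist}(v,D(z))\to0$ whenever $z\to x$ and $v\in D(x)$. A *concave modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. Such a function is subadditive, and $r/\omega(r)$ is nondecreasing.

We use two classical theorems.

**Theorem 2.1** (Ekeland [9]). *Let $(T,d)$ be a complete metric space and let $\Phi:T\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and bounded below. If $\Phi(\bar x)<\infty$ and $\lambda>0$, there is $x_*\in T$ with $\Phi(x_*)+\lambda d(x_*,\bar x)\le\Phi(\bar x)$ and $\Phi(z)+\lambda d(z,x_*)>\Phi(x_*)$ for all $z\ne x_*$.*

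**Theorem 2.2** (Kakutani–Fan–Glicksberg [12]). *Let $K$ be a nonempty compact convex subset of a Hausdorff locally convex space. Every map $K\rightrightarrows K$ with closed graph and nonempty convex values has a fixed point.*

## 3 Approximate minimal solutions and Ekeland points

Let $(S,d)$ be a metric space, $f:S\to Y$, $D:S\rightrightarrows Y$ and $\epsilon,\lambda>0$.

**Definition 3.1.** Let $x\in S$.

1. The point $x$ is *$\epsilon k$-minimal* if $f(x)-\epsilon k-f(z)\notin D(x)\setminus\{0\}$ for all $z\in S$ (see [14]).
2. The point $x$ is a *$\lambda$-Ekeland point* if $f(x)-f(z)-\lambda d(x,z)k\notin D(x)$ for all $z\in S\setminus\{x\}$.

The *weak* notions are obtained by putting $\operatorname{int}D(x)$ on the right-hand sides.

Thus a $\lambda$-Ekeland point $x$ is a strict minimal solution for $f+\lambda d(\cdot,x)k$ with respect to its own set $D(x)$.

For examples in $Y=\mathbb R^{m-1}\times\mathbb R$ with $k=(0,1)$, we use the pointed closed convex cones
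$$C(q,\kappa)=\{(u,t)\mid t\ge\langle q,u\rangle+\kappa\|u\|\},\qquad q\in\mathbb R^{m-1},\ \kappa>0 .$$
They satisfy
$$v\in C(q,\kappa)\ \Longrightarrow\ v+\|q-q'\|\,|v|_k\,k\in C(q',\kappa). \tag{2}$$
If $f=(u,h)$ and $D(x)=C(q(x),\kappa)$, then $x$ fails to be a weak $\lambda$-Ekeland point as soon as some $z$ satisfies
$$\langle q(x),u(z)-u(x)\rangle+h(x)-h(z)>\lambda d(x,z)+\kappa\|u(z)-u(x)\|. \tag{3}$$

The first example shows that, for nonconvex objectives, Lipschitz continuity of $D$ cannot replace (1).

**Example 3.2.** Let $m=2$, $\lambda=1$, $0<\delta<1/5$, $S=[0,\delta]$ and $D(x)=C(4x,\delta/2)$. Put $f(0)=(0,0)$, $f(\delta)=(-1,-2\delta)$ and $f(x)=(0,1)$ otherwise. All the cones contain $B=C(0,9\delta/2)$, and $p\circ f$ is lower semicontinuous for $p\in B^*$. The point $0$ is $3\delta k$-minimal. However, (3) holds for the pairs $(0,\delta)$ and $(x,0)$ with $0<x\le\delta$. So there is no weak $1$-Ekeland point, however small $\delta$ is.

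In [14, Theorem 6.6] the sets $\{x\mid f(x)\in tk-D(z)\}$ are assumed closed, while the proof uses this property for $f-f(\bar x)$. The next example shows that the distinction matters.

**Example 3.3.** Let $S=[0,2]$, $D\equiv\mathbb R^2_+$, $k=(1,1)$, $\epsilon=\lambda=1$ and $f(x)=(10-2x,\lfloor2x\rfloor-2x)$. The sets $\{x\mid f(x)\in tk-\mathbb R^2_+\}=\{x\mid 10-2x\le t\}$ are closed. The point $0$ is $\epsilon k$-minimal because $f_2>-1$. Both components have slope $-2$ immediately to the right of each $x<2$. Hence no weak $1$-Ekeland point lies within distance $1$ of $0$.

## 4 Scalarization via linear functionals

Given $\bar x\in S$, we write $g=f-f(\bar x)$ and $S_r=\{x\in S\mid d(x,\bar x)\le r\}$.

**Assumption (A1).** $S$ is a closed convex subset of a Banach space $X$, $Y$ is a normed space, $\epsilon,\lambda,M>0$, and $\omega:[0,\infty)\to[0,\infty)$ is nondecreasing. The point $\bar x\in S$ is weakly $\epsilon k$-minimal. There is a closed convex cone $B$ with $k\in\operatorname{int}B$ such that:

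- (i) $D$ is lower semicontinuous, and each $D(x)$ is a closed convex cone with $B\subseteq D(x)\ne Y$;
- (ii) $p\circ f$ is convex and lower semicontinuous for every $p\in B^*$;
- (iii) $v+\omega(\|x-\bar x\|)\,|v|_k\,k\in D(\bar x)$ for all $x\in S$ and $v\in D(x)$;
- (iv) for $S^0=\{\bar x\}\cup\{x\in S\mid g(x)\notin B\}$, the set $g(S^0)$ is totally bounded for $|\cdot|_k$, and $|g(x)|_k\le M$ on $S^0$.

Condition (iii) with $\omega=0$ is (1). For $Y=\mathbb R^m$, condition (iv) holds with some $M$ if $f$ is bounded. It also holds if the components of $f$ are bounded below and $\mathbb R^m_+\setminus\{0\}\subseteq\operatorname{int}B$, because all values of $g$ of large norm then lie in $B$.

Throughout this section (A1) is assumed. Put $P(x)=\{p\in D(x)^*\mid p(k)=1\}$. By (ii) and the bipolar theorem, the set $g(S)+\epsilon k+D(\bar x)$ is convex. By weak minimality it does not meet $-\operatorname{int}D(\bar x)$. Separation gives a functional
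$$\bar p\in P(\bar x)\quad\text{with}\quad \bar p(g(x))\ge-\epsilon\ \text{ for all }x\in S, \tag{4}$$
which we fix. The set
$$Q_r=\{p\in B^*\mid p(k)=1,\ \|p-\bar p\|\le\omega(r)\}$$
is convex. We give it the weak\* topology, in which it is compact. Considering $x\in S^0$ and $x\notin S^0$ separately, we get
$$p(g(x))\ge-\epsilon-M\omega(r)\qquad(p\in Q_r,\ x\in S). \tag{5}$$

**Lemma 4.1.** *Let $r>0$.*

1. *The map $x\mapsto P(x)\cap Q_r$ has nonempty convex values on $S_r$, and its graph is closed in $S_r\times Q_r$.*
2. *Let $\sigma(p,p')=\sup_{x\in S^0}|(p-p')(g(x))|$. If a net $(p_i)$ converges to $p$ in $Q_r$, then $\sigma(p_i,p)\to0$.*

*Proof.*

1. Let $x\in S_r$ and $a=\omega(r)$. By (iii), $\bar p(v)+a|v|_k\ge0$ on $D(x)$. Hence
$$\psi(y)=\inf_{v\in D(x)}\{a|y+v|_k+\bar p(v)\}$$
satisfies $|\psi(y)|\le a|y|_k$ and is sublinear. The Hahn–Banach theorem gives a linear $q\le\psi$. Then $q(k)=0$, $\|q\|\le a$, and $-q(v)\le\psi(-v)\le\bar p(v)$ for $v\in D(x)$. Thus $\bar p+q\in P(x)\cap Q_r$. Convexity of the values is clear.

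   Let $(x_i,p_i)\to(x,p)$ with $p_i\in P(x_i)\cap Q_r$, and let $v\in D(x)$. Then $p_i(v)\ge-\|p_i\|\operatorname{dist}(v,D(x_i))\to0$. So $p\in P(x)$.

2. The functionals $p_i-p$ are $2\omega(r)$-Lipschitz for $|\cdot|_k$ and tend to zero pointwise. They therefore tend to zero uniformly on the totally bounded set $g(S^0)$. □

The next lemma uses successive perturbations in the manner of Borwein and Preiss [5]. The idea of combining a parametric variational principle for convex functions with a fixed point argument appears in Georgiev [10]. We give a direct proof, in which one perturbation serves all parameters.

**Lemma 4.2.** *Let $r>0$, $0<\delta<\nu$ and $F_p(x)=p(g(x))+\nu\|x-\bar x\|$. There are a convex $\delta$-Lipschitz function $G:X\to\mathbb R$, a point $x_*\in S_r$ and $p_*\in P(x_*)\cap Q_r$ such that $x_*$ minimizes $F_{p_*}+G$ on $S_r$.*

*Proof.* For any $\delta$-Lipschitz function $H$ and $p\in Q_r$,
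$$(F_p+H)(x)-(F_p+H)(\bar x)\ge p(g(x))+(\nu-\delta)\|x-\bar x\|. \tag{6}$$
The right side is bounded below by (5), and it is positive outside $S^0$. So the infimum of $F_p+H$ over $S_r$ is finite and equals the infimum over $S_r\cap S^0$.

Let $\gamma>0$. By compactness and Lemma 4.1, $Q_r$ has a finite $\gamma/3$-net for $\sigma$. For each $p$ in this net, choose a $\gamma/3$-minimizer of $F_p+H$ in $S_r\cap S^0$, and let $Z(H,\gamma)$ be the set of these points. This finite set contains a $\gamma$-minimizer of $F_p+H$ on $S_r$ for every $p\in Q_r$. Each of its points is such a minimizer for some $p$.

Put $\delta_j=2^{-j-1}\delta$, $\gamma_j=2^{-j}\delta_j$, $G_0=0$ and $K_{-1}=\{\bar x\}$. For $j\ge0$ define
$$K_j=\operatorname{conv}\big(K_{j-1}\cup Z(G_j,\gamma_j)\big),\qquad G_{j+1}=G_j+\delta_j\operatorname{dist}(\cdot,K_j),$$
and let $a_j(p)=\inf_{S_r}(F_p+G_j)$. Since $G_{j+1}=G_j$ on $K_j$, we have $a_{j+1}(p)\le a_j(p)+\gamma_j$. If $z\in Z(G_{j+1},\gamma_{j+1})$, then for some $p$
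$$a_j(p)+\delta_j\operatorname{dist}(z,K_j)\le(F_p+G_{j+1})(z)\le a_j(p)+2\gamma_j .$$
By convexity, $\operatorname{dist}(\cdot,K_j)\le2^{1-j}$ on all of $K_{j+1}$. Therefore $K=\operatorname{cl}\bigcup_jK_j$ is a compact convex subset of $S_r$.

The function $G=\lim_jG_j$ is finite, convex and $\delta$-Lipschitz. Moreover $G\ge G_j$, with equality on $K_j$. Consequently
$$\min_K(F_p+G)\le a_j(p)+\gamma_j\le\inf_{S_r}(F_p+G)+\gamma_j\qquad\text{for all }j .$$
Thus the nonempty convex set $\Gamma(p)$ of minimizers of $F_p+G$ on $K$ consists of minimizers on $S_r$. By (6), $\Gamma(p)\subseteq S^0$.

If $(p_i,x_i)\to(p,x)$ with $x_i\in\Gamma(p_i)$, then (ii) and Lemma 4.1 give, for every $z\in K$,
$$(F_p+G)(x)\le\liminf_i(F_p+G)(x_i)=\liminf_i(F_{p_i}+G)(x_i)\le(F_p+G)(z).$$
So $\Gamma$ has closed graph. By Theorem 2.2, the map $(x,p)\mapsto\Gamma(p)\times(P(x)\cap Q_r)$ has a fixed point $(x_*,p_*)$ in $K\times Q_r$. □

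It remains to choose $r$ so that the constraint $\|x-\bar x\|\le r$ is inactive. Put
$$V(p,r)=\sup\{-p(g(x))\mid x\in S_r\}\ge0 .$$
We call $r>0$ *admissible* if there are $r'\in[0,r)$ and $\mu\in[0,\lambda)$ with
$$V(p,r)-V(p,r')\le\mu(r-r')\qquad\text{for all }p\in Q_r. \tag{7}$$

**Theorem 4.3.** *If $r$ is admissible, there is a $\lambda$-Ekeland point $x_*$ with $\|x_*-\bar x\|<r$ that is weakly $(\epsilon+M\omega(r))k$-minimal.*

*Proof.* Let $\nu=(\mu+\lambda)/2$ and choose $\delta>0$ with $2\delta r<(\nu-\mu)(r-r')$. Then $\delta<\nu$ and $\nu+\delta<\lambda$. Take $G,x_*,p_*$ from Lemma 4.2. If $\|x_*-\bar x\|=r$, then every $z\in S_{r'}$ satisfies
$$-V(p_*,r)+\nu r\le F_{p_*}(x_*)\le p_*(g(z))+\nu r'+2\delta r .$$
Taking the infimum over $z$ and using (7) gives $(\nu-\mu)(r-r')\le2\delta r$, a contradiction.

Hence $\|x_*-\bar x\|<r$, and by convexity $x_*$ minimizes $F_{p_*}+G$ on all of $S$. The function $\nu\|\cdot-\bar x\|+G$ is $(\nu+\delta)$-Lipschitz, so
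$$p_*\big(f(x_*)-f(z)-\lambda\|z-x_*\|k\big)<0\qquad(z\in S\setminus\{x_*\}).$$
As $p_*\ge0$ on $D(x_*)$, the point $x_*$ is a $\lambda$-Ekeland point. Finally, (6) gives $p_*(g(x_*))\le0$. By (5),
$$p_*\big(f(x_*)-(\epsilon+M\omega(r))k-f(z)\big)\le0\qquad(z\in S),$$
whereas $p_*>0$ on $\operatorname{int}D(x_*)$. □

If no radius is admissible, new objective values must appear at every scale.

**Lemma 4.4.** *Let $R\ge6\epsilon/\lambda$ and suppose that no $r\in(0,R]$ is admissible. Then there are radii $6\epsilon/\lambda=r_1<\dots<r_J\le R<r_{J+1}$ with $r_{j+1}\ge2r_j$, and points $x_0=\bar x,x_1,\dots,x_J\in S^0$, such that*
$$\omega(r_j)\,\Delta_j\ge\frac{\lambda r_{j+1}}{12}\qquad(1\le j\le J). \tag{8}$$
*Here $\Delta_j$ is the $|\cdot|_k$-distance from $g(x_j)$ to $\operatorname{conv}\{g(x_0),\dots,g(x_{j-1})\}$.*

*Proof.* Let $h=\bar p\circ g+\epsilon$, which is nonnegative by (4). Start with $r_0=0$ and $x_0=\bar x$. Once $x_j$ is chosen, put
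$$r_{j+1}=2r_j+6h(x_j)/\lambda .$$
In particular $r_1=6\epsilon/\lambda$. If $j\ge1$ and $r_j\le R$, then (7) fails for $r=r_j$, $r'=r_j/2$ and $\mu=2\lambda/3$. So we can choose $p_j\in Q_{r_j}$ and $x_j\in S_{r_j}$ with
$$-p_j(g(x_j))>V(p_j,r_j/2)+\lambda r_j/3 .$$
Then $p_j(g(x_j))<0$, so $x_j\in S^0$. The radii at least double, so the process stops.

For $i<j$ we have $x_i\in S_{r_j/2}$ and $h(x_i)\le\lambda r_{i+1}/6\le\lambda r_{j+1}/12$. Hence
$$(p_j-\bar p)\big(g(x_i)-g(x_j)\big)\ge\frac{\lambda r_j}{3}+h(x_j)-h(x_i)=\frac{\lambda r_{j+1}}6-h(x_i)\ge\frac{\lambda r_{j+1}}{12}.$$
This inequality passes to convex combinations of the $g(x_i)$. Since $p_j-\bar p$ vanishes at $k$ and has norm at most $\omega(r_j)$, we obtain (8). □

## 5 Convexly separated sequences

Sequences whose terms lie far from the convex hull of their predecessors were studied by Artstein, Milman, Szarek and Tomczak-Jaegermann [1]. We need upper and lower estimates in which the separation varies along the sequence. The first proof passes to a parallel body, a device familiar from Dudley's approximation of convex sets [7].

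**Lemma 5.1.** *Let $m\ge2$ and let $y_0=0,y_1,\dots,y_J\in\mathbb R^{m-1}$ have norm at most $M$. Put $\Delta_j=\operatorname{dist}(y_j,\operatorname{conv}\{y_0,\dots,y_{j-1}\})$. Then*
$$\sum_{j=1}^J\Delta_j^{m/2}\le(m-1)2^mM^{m/2}.$$

*Proof.* We may assume $M=1$, so that $\Delta_j\le1$. Let $n=m-1$, let $U$ be the unit ball of $\mathbb R^n$, and let $\tau_n$ be its volume, with $\tau_0=1$. The sets $W_j=\operatorname{conv}\{y_0,\dots,y_j\}+U$ increase and lie in $2U$.

If $\Delta_j>0$, there is a unit vector $e$ with $\langle e,y_j-y_i\rangle\ge\Delta_j$ for all $i<j$. The cap $\{y_j+u\mid u\in U,\ \langle e,u\rangle>1-\Delta_j\}$ then lies in $W_j\setminus W_{j-1}$. It contains the interior of a circular cone of height $\Delta_j$ and base radius $\sqrt{\Delta_j}$. Its volume is therefore at least $\tau_{n-1}\Delta_j^{m/2}/n$. These volumes sum to at most $2^n\tau_n\le2^{n+1}\tau_{n-1}$. □

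The converse construction has to separate two consecutive points at once. This will let us interpolate between the separating directions.

**Lemma 5.2.** *For each $m\ge2$ there is $b_m>0$ with the following property. Let $\eta_0\ge\dots\ge\eta_N>0$ and $\sum_j\eta_j^{m/2}\le b_m$. Then there are $y_0,\dots,y_N\in\mathbb R^{m-1}$ with mutual distances at most $1$, and vectors $e_0,\dots,e_{N-2}$ of norm at most $1$, such that*
$$\langle e_j,y_j-y_i\rangle\ge\eta_{j+1}\quad\text{and}\quad\langle e_j,y_{j+1}-y_i\rangle\ge\eta_{j+1}\qquad(j+2\le i\le N). \tag{9}$$

*Proof.* It suffices to assume $\sum_j\eta_j^{m/2}\le1$ and obtain (9) with both bounds $1$ replaced by a constant $A=A(m)$. Indeed, applying that statement to $A^2\eta_j$ and dividing all vectors by $A$ proves the lemma with $b_m=A^{-m}$.

Divide the indices into consecutive blocks. Block $l$ starts at $j_l$, where
$$j_0=0,\qquad n_l=\lfloor\eta_{j_l}^{-1/2}\rfloor,\qquad j_{l+1}=j_l+(n_l+1)^{m-2}.$$
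The last block is cut off at $N$. We have $n_l\ge1$ and $\eta_{j_l}\le n_l^{-2}\le4\eta_{j_l}$.

Suppose that block $l$ is not the last and that $\eta_{j_{l+1}}\ge\eta_{j_l}/2$. Then it contributes at least
$$(n_l+1)^{m-2}(\eta_{j_l}/2)^{m/2}\ge2^{-m/2}\eta_{j_l}$$
to $\sum_j\eta_j^{m/2}$. Along the remaining blocks, $\eta_{j_l}$ at least halves each time. Therefore
$$\sum_ln_l^{-2}\le4(2^{m/2}+2). \tag{10}$$

Starting at any corner, one can visit each point of the grid $\{0,1/n,\dots,1\}^{m-2}$ exactly once, moving between neighbours and ending at a corner. This follows by induction on the dimension, traversing the slices alternately forwards and backwards. For $m=2$ the grid is a single point. Let $a_j$ follow such a path with $n=n_l$ in block $l$, starting at the corner where the preceding block ended. For $j$ in block $l$ put
$$\beta_j=-2\sum_{l'<l}n_{l'}^{-2},\qquad y_j=(a_j,\ \beta_j-\|a_j\|^2).$$
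For $j\le N-2$ put $e_j=(a_j+a_{j+1},1)$. By (10), all these vectors are bounded in terms of $m$.

Fix $j$ and let $c=(a_j+a_{j+1})/2$. Then
$$\langle e_j,y_i\rangle=\|c\|^2+t_i,\qquad\text{where }t_i=\beta_i-\|a_i-c\|^2 .$$
Let $l$ be the block of $j+1$, and write $\beta=\beta_{j+1}$ and $n=n_l$. Indices $i$ in later blocks satisfy $t_i\le\beta-2n^{-2}$. There are two cases.

1. If $j$ belongs to block $l$, then $t_j=t_{j+1}=\beta-\frac14n^{-2}$. Every other index of the block has $t_i\le\beta-\frac54n^{-2}$.
2. If $j$ ends the preceding block, then $c=a_j=a_{j+1}$ and $t_j>t_{j+1}=\beta$. Every other index of block $l$ has $t_i\le\beta-n^{-2}$.

In both cases $\min\{t_j,t_{j+1}\}-t_i\ge n^{-2}\ge\eta_{j+1}$ for $i\ge j+2$. □

## 6 Vectorial Ekeland's variational principle without inclusion of the domination sets

For $0\le a<b$ put
$$I_m(a,b)=\int_a^b\Big(\frac{\lambda r}{M\omega(r)}\Big)^{m/2}\frac{dr}{r},$$
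where the integrand is $+\infty$ if $\omega(r)=0$. Our principal result is case (a) of the following theorem. Cases (b) and (c) allow an infinite-dimensional image space.

**Theorem 6.1.** *Let Assumption (A1) hold, and let $R>0$ satisfy one of the following conditions.*

- *(a) $Y=\mathbb R^m$ with $m\ge2$, $R>6\epsilon/\lambda$ and $I_m(6\epsilon/\lambda,R)\ge96^{m/2}$.*
- *(b) $\epsilon+M\omega(R)<\lambda R$.*
- *(c) $\omega(r)=Lr$ with $L>0$, and $R\ge(6\epsilon/\lambda)\max\{1,12LM/\lambda\}^N$. Here $N$ is the largest number of points of $g(S^0)$ with mutual $|\cdot|_k$-distances at least $\lambda/(6L)$.*

*Then there is $x_\epsilon\in S$ such that*

1. *$x_\epsilon$ is weakly $(\epsilon+M\omega(R))k$-minimal,*
2. *$\|x_\epsilon-\bar x\|<R$,*
3. *$x_\epsilon$ is a $\lambda$-Ekeland point.*

*Proof.* By Theorem 4.3 it suffices to find an admissible $r\le R$. In case (b), inequality (5) shows that $R$ is admissible, with $r'=0$ and $\mu=(\epsilon+M\omega(R))/R$.

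In the other cases, suppose that there is no such $r$ and apply Lemma 4.4. In case (a), monotonicity of $\omega$, inequality (8) and Lemma 5.1 give
$$I_m(r_1,R)\le\sum_{j=1}^J\frac2m\Big(\frac{\lambda r_{j+1}}{M\omega(r_j)}\Big)^{m/2}\le\frac2m\sum_{j=1}^J\Big(\frac{12\Delta_j}{M}\Big)^{m/2}<2\cdot48^{m/2}\le96^{m/2},$$
a contradiction.

In case (c), inequality (8) gives
$$M\ge\Delta_j\ge\frac{\lambda r_{j+1}}{12Lr_j}\ge\frac{\lambda}{6L}.$$
Hence $J+1\le N$ and $r_{j+1}/r_j\le12LM/\lambda$. It follows that $r_{J+1}\le R$, again a contradiction. □

The integral in (a) is optimal up to constants, even for very regular problems.

**Theorem 6.2.** *For each $m\ge2$ there is $c_m>0$ with the following property. Let $\omega$ be a concave modulus, let $\epsilon,\lambda,M>0$, and suppose that*
$$R\ge2\epsilon/\lambda\qquad\text{and}\qquad I_m(\epsilon/\lambda,R)\le c_m .$$
*Then some problem satisfying (A1), with these data and $Y=\mathbb R^m$, has no weak $\lambda$-Ekeland point in $S_R$.*

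*In this problem $S$ is a finite-dimensional simplex, $f$ is continuous and piecewise affine, the cones $D(x)$ are pointed, and $\bar x$ is $\epsilon k$-minimal. Condition (iii) holds with any point of $S$ in place of $\bar x$.*

*Proof.* **Scales.** Put $s_j=2^{3-j}R$, and let $J$ be the first index with $2\lambda s_J<\epsilon$. Then $J\ge6$. The numbers
$$\eta_j=\frac{60\lambda s_j}{M\omega(s_j)}\qquad(0\le j\le J+1)$$
satisfy $\eta_{j+1}\le\eta_j\le2\eta_{j+1}$. For $4\le j\le J-2$ we have $[s_j,2s_j]\subseteq[\epsilon/\lambda,R]$. Hence
$$\sum_{j=4}^{J-2}\eta_j^{m/2}\le\frac{60^{m/2}c_m}{\ln2}.$$
Each of the seven remaining terms is at most $(16\eta_4)^{m/2}$. So for small $c_m$, Lemma 5.2 applies with $N=J+1$. We translate the resulting points so that $y_{J+1}=0$.

**The problem.** Let $X=\mathbb R^{J+1}$ with the sum norm and coordinates $0,\dots,J$. Let $v_j$ be $s_j$ times the $j$-th unit vector, and put $\bar x=v_{J+1}=0$ and $S=\operatorname{conv}\{v_0,\dots,v_{J+1}\}$. Define $f=(u,h)$, where $u$ is linear and
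$$u(v_j)=My_j,\qquad h(x)=-2\lambda\min\{\|x\|,s_J\}.$$
The norm is affine on $S$, so $h$ is convex there.

Define $e:[0,\infty)\to\mathbb R^{m-1}$ by $e(s_{j+2})=e_j$ for $0\le j\le J-2$. Extend it affinely between these nodes, and by constants on $[0,s_J]$ and $[s_2,\infty)$. Let $k=(0,1)$, choose $\kappa$ with $0<\kappa M<\lambda s_J$, and put
$$q(x)=\tfrac15\,\omega(\|x\|)\,e(\|x\|),\qquad D(x)=C(q(x),\kappa).$$

**The assumptions.** We have $\|e(s)\|\le1$, and $\|e'(s)\|\le4/s$ away from the nodes. For $s,t>0$, concavity of $\omega$ therefore gives
$$\|\omega(s+t)e(s+t)-\omega(s)e(s)\|\le\omega(t)+4\omega(s)\min\{1,t/s\}\le5\omega(t).$$
Thus $\|q(x)-q(z)\|\le\omega(\|x-z\|)$. By (2), $D$ is lower semicontinuous and (iii) holds at every base point. The rest of (i), (ii) and (iv) holds with $B=C(0,\kappa+\max_S\|q\|)$. Since $q(0)=0$ and $h>-\epsilon$, the point $0$ is $\epsilon k$-minimal.

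**Absence of Ekeland points.** Let $x=\sum_i\alpha_iv_i$ be a convex combination with $s=\|x\|\le R$. We find a point $z$ satisfying (3).

1. Suppose $s_{j+3}\le s<s_{j+2}$ with $0\le j\le J-3$. Then $t=\alpha_i>0$ for some $i\ge j+3$. The point $z=x+t(v_{j+1}-v_i)$ lies in $S$ and satisfies $\|z-x\|\le2ts_{j+1}$ and $h(z)\le h(x)$. The vector $e(s)$ lies on the segment from $e_j$ to $e_{j+1}$, and $\omega(s)\ge\omega(s_{j+2})/2$. So (9) gives
$$\langle q(x),u(z)-u(x)\rangle\ge\tfrac1{10}\,\omega(s_{j+2})\,tM\eta_{j+2}=3t\lambda s_{j+1}>2t\lambda s_{j+1}+t\kappa M .$$

2. Suppose $s<s_J$. Then $\alpha_{J+1}>0$. For small $t>0$, the point $z=x+tv_{J-1}$ lies in $S$ and has norm at most $s_J$. Since $e(s)=e_{J-2}$, inequality (9) gives $\langle q(x),u(z)-u(x)\rangle\ge0$. Moreover
$$h(x)-h(z)=2t\lambda s_{J-1}>\lambda\|z-x\|+t\kappa M .$$

In both cases $\|u(z)-u(x)\|\le tM$, so (3) holds. □

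**Corollary 6.3.** *Let $m\ge2$ and let $\omega$ be a concave modulus. The following are equivalent.*

1. *For all $\lambda,M,R>0$ there is $\epsilon>0$ such that every problem satisfying (A1), with these data and $Y=\mathbb R^m$, has a $\lambda$-Ekeland point in $S_R$.*
2. $\displaystyle\int_0^1\big(r/\omega(r)\big)^{m/2}\,\frac{dr}{r}=\infty$.

*Proof.* If the integral diverges, condition (a) of Theorem 6.1 holds for small $\epsilon$. If it converges, take $\lambda=M=1$ and choose $R$ with $I_m(0,R)\le c_m$. Theorem 6.2 gives a counterexample for every $\epsilon\le R/2$. Each of these is also a counterexample for all larger $\epsilon$. □

For two criteria, the second statement is Osgood's condition $\int_0^1dr/\omega(r)=\infty$. If $\omega(r)=r(\ln(1/r))^a$ near zero with $a\ge0$, it holds exactly when $am\le2$. So log-Lipschitz variation is allowed for two criteria and not for three. No Hölder exponent below $1$ is allowed.

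**Corollary 6.4.** *Let $Y=\mathbb R^m$, $m\ge2$, and $\omega(r)=Lr$ with $L>0$.*

1. *Every problem satisfying (A1) has a $\lambda$-Ekeland point whose distance from $\bar x$ is less than*
$$\frac{6\epsilon}{\lambda}\exp\big((96LM/\lambda)^{m/2}\big).$$
2. *If $c_m(LM/\lambda)^{m/2}\ge\ln2$, some problem satisfying (A1) has no weak $\lambda$-Ekeland point whose distance from $\bar x$ is at most*
$$\frac{\epsilon}{\lambda}\exp\big(c_m(LM/\lambda)^{m/2}\big).$$
3. *Fix $L$ and $M$. The infimum of those $\lambda$ for which every problem satisfying (A1) has a $\lambda$-Ekeland point in $S_\lambda$ is of exact order $(\ln(1/\epsilon))^{-2/m}$ as $\epsilon\to0$.*

*Proof.* Here $I_m(a,b)=(\lambda/(LM))^{m/2}\ln(b/a)$, so parts 1 and 2 follow from Theorems 6.1 and 6.2.

Let $\epsilon$ be small. For $\lambda=96LM(\frac12\ln\frac1\epsilon)^{-2/m}$, the radius in part 1 is $6\sqrt\epsilon/\lambda\le\lambda$. For $\lambda=LM(c_m/\ln\frac1\epsilon)^{2/m}$, the radius in part 2 is $1/\lambda\ge\lambda$. The property in part 3 is preserved when $\lambda$ increases, which completes the proof. □

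We turn to nonconvex objectives. Example 3.2 shows that more must then be required of the ordering map. The domination sets below need not be cones.

**Assumption (A2).** $(S,d)$ is complete, $Y$ is a linear topological space, $\epsilon,\lambda>0$, $M\ge0$, and $\bar x$ is $\epsilon k$-minimal. The function $\omega\ge0$ is nondecreasing and positive on $(0,\infty)$. Moreover:

- (i) $E=D(\bar x)$ is closed, $E+E\subseteq E$ and $E\cap\mathbb Rk=[0,\infty)k$;
- (ii) the sets $\{x\in S\mid g(x)\in tk-E\}$, $t\in\mathbb R$, are closed;
- (iii) there is a linear functional $\ell$ with $\ell(k)\ge0$ such that $\ell\circ g$ is lower semicontinuous, $\ell\circ g\ge-M$, and
$$\ell(v)\ge0,\qquad v+\omega(d(x,\bar x))\,\ell(v)\,k\in E\qquad(x\in S,\ v\in D(x)).$$

Under (1), condition (iii) holds with $\ell=0$ and $M=0$. The last display also follows from (A1)(iii) when the sets are uniformly pointed in the sense that $\ell(v)\ge\|v\|$ on every $D(x)$. The proof below adds the classical Osgood comparison argument to the nonlinear scalarization of [11, 14].

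**Theorem 6.5.** *Let Assumption (A2) hold, and let $R\ge\epsilon/\lambda$ satisfy $\lambda\int_{\epsilon/\lambda}^Rdr/\omega(r)\ge M$. Then there is $x_\epsilon\in S$ such that*

1. *$x_\epsilon$ is $(\epsilon+M\omega(R))k$-minimal,*
2. *$d(x_\epsilon,\bar x)\le R$,*
3. *$x_\epsilon$ is a $\lambda$-Ekeland point.*

*Proof.* Put $w=-\ell\circ g$ and $h(x)=\inf\{t\mid g(x)\in tk-E\}$. By (i), $h(x)\le t$ holds exactly when $g(x)\in tk-E$. So $h$ is lower semicontinuous and $h(\bar x)=0$. Also $h\ge-\epsilon$, since $\bar x$ is $\epsilon k$-minimal and $E+(0,\infty)k\subseteq E\setminus\{0\}$.

Suppose that $t\ge0$ and $v=f(x)-f(z)-tk\in D(x)$. Then $0\le\ell(v)\le w(z)-w(x)$. By (iii) and $E+E\subseteq E$,
$$w(z)\ge w(x),\qquad h(z)\le h(x)-t+\omega(d(x,\bar x))\big(w(z)-w(x)\big). \tag{11}$$

Define the continuous increasing function $\rho:[0,M]\to[\epsilon/\lambda,R]$ by $\lambda\int_{\epsilon/\lambda}^{\rho(t)}dr/\omega(r)=t$. For $t\le t'$ it satisfies
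$$\omega(\rho(t))(t'-t)\le\lambda\big(\rho(t')-\rho(t)\big)\le\omega(R)(t'-t). \tag{12}$$
On the closed set $T=\{x\mid w(x)\ge0\}$, the function $\Phi=h+\epsilon-\lambda\,\rho\circ w$ is lower semicontinuous and bounded below, and $\Phi(\bar x)=0$. Let $x_\epsilon$ be given by Theorem 2.1, and write $w_*=w(x_\epsilon)$. Then
$$h(x_\epsilon)+\epsilon+\lambda d(x_\epsilon,\bar x)\le\lambda\rho(w_*)\le\epsilon+\omega(R)w_* . \tag{13}$$
Hence $d(x_\epsilon,\bar x)\le\rho(w_*)\le R$, which is part 2.

Suppose $f(x_\epsilon)-f(z)-\lambda d(x_\epsilon,z)k\in D(x_\epsilon)$. By (11), (12) and $d(x_\epsilon,\bar x)\le\rho(w_*)$, we have $z\in T$ and $\Phi(z)+\lambda d(x_\epsilon,z)\le\Phi(x_\epsilon)$. So $z=x_\epsilon$, which proves part 3.

Finally, let $\epsilon'=\epsilon+M\omega(R)$ and suppose $f(x_\epsilon)-\epsilon'k-f(z)\in D(x_\epsilon)\setminus\{0\}$. By (11) and (13),
$$-\epsilon\le h(z)\le h(x_\epsilon)-\epsilon'+\omega(R)(M-w_*)\le-\epsilon-\lambda d(x_\epsilon,\bar x).$$
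Thus $x_\epsilon=\bar x$. Then $h(z)\le-\epsilon'$, which forces $\epsilon'=\epsilon$. This contradicts the $\epsilon k$-minimality of $\bar x$. □

Taking $\ell=0$, $M=0$ and $\lambda=R=\sqrt\epsilon$ gives [14, Theorem 6.6], with the semicontinuity imposed on $f-f(\bar x)$; compare Example 3.3. The conclusions hold for $D$ itself, and the solidity, boundedness and auxiliary cone assumptions of that theorem are not needed.

## 7 Conclusions

The inclusion (1) can be replaced by a quantitative bound on the variation of the order. For the convex problems in (A1) with $m$ criteria, one integral decides which concave moduli allow a uniform Ekeland principle. The same integral describes the optimal radius. For nonconvex problems, (A2) gives a principle under Osgood's condition in every dimension.

The lower bound is a worst-case statement: its examples vary with $\epsilon$, and their cones are close to half-spaces. We have not determined the best constants, and we have not treated nondominated solutions or the quasimetric setting of [4].
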